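# Sharp dimension bounds for Galerkin reduced-order models of linear-quadratic parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case dimension that a Galerkin model needs in order to reproduce the optimal control of a linear-quadratic parabolic problem to a small accuracy $\varepsilon$. The elliptic operator is symmetric and independent of time. The convex control constraints are arbitrary, and so is the control operator, provided it maps into $L^2(0,T;V_{-\theta})$ with $\theta<1$. The answer is an explicit dyadic sum formed from the distribution of the observation times. A space of optimal order can be computed from the data with a proportional number of elliptic solves. For a terminal cost the dimension is of order $\log^2(1/\varepsilon)$, and we locate the leading constant within a factor $3/2$. In the same class, the worst-case error of proper orthogonal decomposition decays at best algebraically, even with exact optimal snapshots.

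## 1. Introduction

A reduced-order model for an optimal control problem is useful only if its dimension is small. Hinze and Volkwein [12] estimated the control error of models built by proper orthogonal decomposition (POD). Their bound involves the neglected POD eigenvalues of the optimal state and the projection error of the optimal adjoint. It does not say how many basis functions a prescribed accuracy requires. In [12] the eigenvalue decay is fitted experimentally, and an example with a moving nozzle and a terminal cost suggests that both the state and the adjoint must be well approximated.

Here we ask how large the best Galerkin space has to be, and what it costs to find one of that size. We write the tracking part of the cost as $\int\|y-z\|_H^2\,dm$ with a measure $m$ on the time interval $(0,1]$. The cost in [12] corresponds to $m=\alpha_1dt+\alpha_2\delta_1$. For $0\le\theta<1$ put

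$$
\mathcal N(\varepsilon)=\sum_{I}\log_+\frac{|I|^{(1-\theta)/2}\,m(I)^{1/2}}{\varepsilon},\tag{1.1}
$$

where $I$ runs through the dyadic subintervals of $(0,1]$.

**Main result:** Consider the normalized problems of Section 2, which have a symmetric time-independent elliptic operator, zero initial state, and a control operator bounded into $L^2(0,1;V_{-\theta})$. For fixed regularization parameter and small $\varepsilon$, the smallest dimension such that every problem has a Galerkin space with control error at most $\varepsilon$ satisfies

$$
\ell_m(\varepsilon)\asymp\mathcal N(\varepsilon).
$$

A space of this order can be computed with $O(\mathcal N(\varepsilon))$ elliptic solves, without knowledge of the optimal control. For $\theta=0$, every deterministic method that accesses the elliptic operator only by solves and applications needs that many in the worst case (Theorem 4.6).

For a terminal cost we obtain $\|\bar u-\bar u^\ell\|\le C\exp(-\pi\sqrt{(1-\theta)\ell/3})$, and the denominator $3$ cannot be replaced by a number below $2$ (Theorem 4.7). This covers arbitrarily moving actuators and active constraints, and it assumes nothing about the POD eigenvalues of the state. In contrast, each of the three snapshot ensembles of [12] has worst-case error at least $c\ell^{-4}$ (Proposition 5.1).

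We comment on related literature. A posteriori estimates for POD controls are given in [19]. Convergence of methods that update the basis is proved in [13, 16]. Reduced bases for parametrized final-time adjoints are studied in [15], and rational approximation is applied to parabolic control in [3]. Resolvent snapshots are used for simulation in [4, 7]. We are not aware of earlier matching bounds on the reduced dimension for general control operators and constraints.

Several of our tools are known. The comparison argument in Proposition 4.1 is the exactness argument of rational Krylov methods [5]. Section 3.4 combines contour quadrature [18], the block structure of fast convolution [17], and a stopping rule in the spirit of [1]. Section 3.5 uses the link between the ADI iteration and Takenaka–Malmquist systems [10]. The recursion in Proposition 4.2 adapts cascaded iterative refinement [14] and multigrid ideas [6] to variational inequalities.

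Section 2 defines the problem class, and Section 3 constructs the snapshots. The upper and lower bounds are proved in Section 4. Section 5 contains examples and the comparison with POD.

## 2. The class of optimal control problems

Fix $\lambda_0,\sigma\in(0,1]$ and $\theta\in[0,1)$, and set $r=(1-\theta)/2$. Unless stated otherwise, constants $c,C>0$ depend only on $\theta$ and $\lambda_0$.

Let $V\subset H$ be real separable Hilbert spaces with dense and compact embedding. Finite dimension is allowed. Let $a$ be a symmetric, bounded, coercive form on $V$ with $a(\varphi,\varphi)\ge\lambda_0\|\varphi\|_H^2$, and let $A$ be the associated operator. We give $V_\theta=D(A^{\theta/2})$ the norm $\|A^{\theta/2}\cdot\|_H$ and denote its dual by $V_{-\theta}$.

Let $m$ be a nonzero Borel measure on $(0,1]$ of mass at most one, and put $Z=L^2(m;H)$. Given a Hilbert space $\mathcal U$ and a closed convex set $\mathcal U_{\rm ad}\subset\mathcal U$, we consider

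$$
\min_{u\in\mathcal U_{\rm ad}}\ \frac12\|y-z\|_Z^2+\frac\sigma2\|u\|_{\mathcal U}^2
\quad\text{s.t.}\quad y_t+Ay=\mathcal Bu,\quad y(0)=0.\tag{P}
$$

The class $\mathcal C(m)$ consists of all such problems with

$$
\|\mathcal B\|_{\mathcal U\to L^2(0,1;V_{-\theta})}\le1,\qquad \|z\|_Z\le1,\qquad \operatorname{dist}(0,\mathcal U_{\rm ad})\le1.
$$

**Remark 2.1.** The normalizations can be achieved by rescaling time, the cost, the control norm and the data. A nonzero initial value can be removed by subtracting its free evolution from $y$ and $z$. Distributed controls correspond to $\theta=0$, and Neumann boundary controls to any $\theta>1/2$. ◊

The solution operator $\mathcal S:L^2(0,1;V_{-\theta})\to Z$ and its dual are

$$
(\mathcal Sf)(s)=\int_0^se^{-(s-t)A}f(t)\,dt,\qquad
(\mathcal S^\star\zeta)(t)=\int_{(t,1]}e^{-(s-t)A}\zeta(s)\,dm(s).
$$

Since $\lambda^\theta\int_0^1e^{-2\lambda\tau}d\tau\le1$ for $\lambda>0$, we have $\|\mathcal S\|\le1$. The unique optimal control $\bar u\in\mathcal U_{\rm ad}$ is characterized by

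$$
\langle G(\bar u),u-\bar u\rangle\ge0\quad(u\in\mathcal U_{\rm ad}),\qquad
G(u)=\sigma u-\mathcal B^\star\mathcal S^\star(z-\mathcal S\mathcal Bu).\tag{2.1}
$$

The operator $\mathcal K=\mathcal B^\star\mathcal S^\star\mathcal S\mathcal B$ satisfies $0\le\mathcal K\le1$. Comparing the optimal cost with that of an admissible control of norm at most one gives

$$
\|\bar u\|\le\sqrt{5/\sigma}.\tag{2.2}
$$

For lower bounds we use the following problems. Given $A$ and $\zeta\in Z$ with $\|\zeta\|\le1$, set

$$
\mathcal U_{\rm ad}=\mathcal U=L^2(0,1;H),\quad \mathcal B=A^{\theta/2},\quad
\bar u=\tfrac12A^{\theta/2}\mathcal S^\star\zeta,\quad z=\mathcal S\mathcal B\bar u+\tfrac\sigma2\zeta.\tag{2.3}
$$

Then $\|z\|\le1$ and $G(\bar u)=0$. So the problem lies in $\mathcal C(m)$ and has optimal control $\bar u$.

## 3. The Galerkin discretization

### 3.1. The reduced problem

Let $V^\ell\subset V$ be a subspace of dimension at most $\ell$. We replace the state equation in (P) by its Galerkin approximation in $V^\ell$. As in [11, 12], the control is not discretized. The reduced quantities are denoted by $\mathcal S^\ell$, $G^\ell$, $\mathcal K^\ell$ and $\bar u^\ell$.

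We define $\ell_m(\varepsilon)$ as the smallest $\ell$ such that every problem in $\mathcal C(m)$ has a space $V^\ell$ with $\|\bar u-\bar u^\ell\|\le\varepsilon$. The space may depend on the problem.

Let $A_\ell\ge\lambda_0$ be the operator induced by $a$ on $V^\ell$ with the inner product of $H$. Let $\Pi:V'\to V^\ell$ extend the $H$-orthogonal projection. Then

$$
\|A^{\theta/2}\psi\|_H\le\|A_\ell^{\theta/2}\psi\|_H\quad(\psi\in V^\ell),\qquad
\|A_\ell^{-\theta/2}\Pi f\|_H\le\|f\|_{V_{-\theta}}.\tag{3.1}
$$

The first inequality follows by interpolation between the equalities at $\theta=0$ and $\theta=1$, and the second is its dual. In particular $0\le\mathcal K^\ell\le1$.

Testing the full and reduced variational inequalities with each other's solutions gives

$$
\sigma\|\bar u-\bar u^\ell\|^2\le\langle G^\ell(\bar u)-G^\ell(\bar u^\ell),\bar u-\bar u^\ell\rangle\le\langle G^\ell(\bar u)-G(\bar u),\bar u-\bar u^\ell\rangle .
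$$

This yields the estimate of [12, Remark 4.8]:

$$
\sigma\|\bar u-\bar u^\ell\|\le\|G^\ell(\bar u)-G(\bar u)\|.\tag{3.2}
$$

For problem (2.3), the reduced optimality condition shows that $\bar u^\ell$ takes its values in $A^{\theta/2}V^\ell$.

### 3.2. Resolvent snapshots

**Definition 3.1.** A *scheme of length $n$* consists of numbers $\omega_k\in\mathbb C\setminus(-\infty,0]$ and $c_{kj}\in\mathbb C$, and complex scalar functions $\alpha_k,\gamma_k\in L^2(0,1)$ and $\beta_k\in L^2(m)$, all independent of $A$. Its *snapshots* $v_1,\dots,v_n$ and its *output* for the data $(f,z)$ are defined by

$$
(\omega_k+A)v_k=\int\alpha_kf\,dt+\int\beta_kz\,dm+\sum_{j<k}c_{kj}v_j,\qquad
P(f,z)=\operatorname{Re}\sum_{k=1}^n\gamma_kv_k.\tag{3.3}
$$

It has *accuracy $\eta$* if, for every $A$ as in Section 2 and all $f,z$,

$$
\|\mathcal S^\star(z-\mathcal Sf)-P(f,z)\|_{L^2(0,1;V_\theta)}\le\eta\big(\|f\|_{L^2(0,1;V_{-\theta})}+\|z\|_Z\big).\tag{3.4}
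$$

By expansion in eigenvectors and Minkowski's inequality, it suffices to check (3.4) for $H=\mathbb R$ and $A=\lambda\ge\lambda_0$. We call one application of a resolvent $(\omega+A)^{-1}$ an *elliptic solve*.

### 3.3. The counting function

The dyadic intervals of level $j\ge0$ are $(i2^{-j},(i+1)2^{-j}]$ with $0\le i<2^j$. We call such an interval *interior* if $i\ge1$. Put $w_I=|I|^rm(I)^{1/2}\le1$, and let $\mathcal N^\circ$ be the part of (1.1) that comes from interior intervals.

The *heavy child* of $I$ is its half of larger mass, with ties resolved to the right. We write $I^{(d)}$ for the $d$-th heavy descendant of $I$. The maximal chains of heavy children, called *heavy paths*, partition the set of dyadic intervals. We have

$$
w_{I'}\le2^{-r}w_I\ \text{ for each child }I'\text{ of }I,\qquad w_{I^{(1)}}\ge\tfrac12w_I.\tag{3.5}
$$

**Lemma 3.2.**

a) $\mathcal N(\varepsilon/e)\le C(1+\mathcal N(\varepsilon))$ for $\varepsilon>0$.

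b) $\mathcal N(\varepsilon^s)\le C(1+s^2\mathcal N(\varepsilon))$ for $\varepsilon,s\in(0,1]$.

c) If $\varepsilon$ is small enough, depending on $m$ and $\theta$, then $\log^2(1/\varepsilon)\le4\mathcal N^\circ(\varepsilon)$ and $\mathcal N(\varepsilon)\le C\mathcal N^\circ(\varepsilon)$.

*Proof.* a) By (3.5), $\mathcal T_\delta=\{I:w_I>\delta\}$ is a finite tree. Each member of $\mathcal T_{\varepsilon/e}$ lies at most $C$ levels below the root or below a member of $\mathcal T_{e\varepsilon}$. Hence

$$
\mathcal N(\varepsilon/e)-\mathcal N(\varepsilon)\le\#\mathcal T_{\varepsilon/e}\le C(1+\#\mathcal T_{e\varepsilon})\le C(1+\mathcal N(\varepsilon)).
$$

b) Consider a heavy path whose first weight is $e^{-b}$, with $b\ge0$. By (3.5), its contribution to $\mathcal N(e^{-L})$ lies between $\frac12(L-b)_+^2$ and $C(L+1-b)_+^2$. With $\varepsilon=e^{-L}$, summation over the paths gives

$$
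\mathcal N(e\,\varepsilon^s)\le C\sum(sL-b)_+^2\le Cs^2\sum(L-b)_+^2\le Cs^2\mathcal N(\varepsilon).
$$

Now apply a).

c) Some interior interval has positive weight $e^{-b}$. Together with its heavy descendants it contributes at least $\frac12(L-b)_+^2$ to $\mathcal N^\circ(e^{-L})$. The intervals $(0,2^{-j}]$ contribute at most $C(L+1)^2$ to $\mathcal N(e^{-L})$. ☐

### 3.4. A scheme for an arbitrary observation measure

**Lemma 3.3.** For each integer $n\ge1$ there is a conjugation-invariant family of at most $Cn$ pairs $(c_k,\omega_k)$, with $\omega_k\notin(-\infty,0]$, such that

$$
x^{\theta/2}\Big|e^{-x\tau}-\sum_k\frac{c_ke^{\omega_k\tau}}{\omega_k+x}\Big|\le e^{-n}\qquad(x>0,\ 1\le\tau\le4).
$$

*Proof.* Let $\omega(\rho)=n(1-\rho+i\rho)$. By Cauchy's formula,

$$
e^{-x\tau}=\frac1\pi\operatorname{Im}\int_0^\infty F(\rho)\,d\rho,\qquad F=\frac{\omega'e^{\tau\omega}}{\omega+x}.
$$

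We have $|\omega(\rho)+x|\ge c(n+x)$ for $\rho\ge0$, and also for $\rho$ in a fixed complex neighborhood of $[0,2]$. Thus $x^{\theta/2}\int_2^\infty|F|\le Ce^{-n}$, and $x^{\theta/2}F$ is holomorphic and bounded by $e^{Cn}$ in that neighborhood.

Gauss quadrature for $x^{\theta/2}F$ on $[0,2]$ with $q$ nodes therefore has error at most $e^{Cn-cq}$. Taking $q$ to be a large multiple of $n$ gives the total error $Ce^{-n}$. Increasing $n$ by a constant removes the factor $C$. ☐

**Proposition 3.4.** For each $\eta\in(0,1]$ there is a scheme of accuracy $\eta$ and length at most $C(1+\mathcal N(\eta))$.

*Proof.* For a dyadic interval $I=(b,b+h]$ let $t_I=\max(b-h,0)$. If $I$ has parent $\hat I$, put $I^-=(t_{\hat I},t_I]$. For the root put $I^-=\emptyset$. For each $s$, the sets $I^-$ with $I\ni s$ partition $(0,s)$. Moreover,

$$
|I|<s-t<4|I|\qquad(s\in I,\ t\in I^-).
$$

Let $A=\lambda$ be scalar. We approximate the kernel $e^{-\lambda(s-t)}$ separately on each block $I\times I^-$. If $w_I\le\eta$, we replace it by zero. Otherwise we apply Lemma 3.3 with

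$$
x=\lambda|I|,\qquad \tau=(s-t)/|I|,\qquad n=\lceil2\log(w_I/\eta)\rceil .
$$

The exponentials separate the variables $s$ and $t$. We thus obtain an operator with real kernel of the form

$$
\tilde{\mathcal S}f=\sum_{k=1}^N\beta_k\,(\omega_k+\lambda)^{-1}\int\alpha_kf\,dt,\qquad N\le C\mathcal N(\eta/e),
$$

whose coefficients do not depend on $\lambda$. On $I\times I^-$, the kernel of $\lambda^{\theta/2}(\mathcal S-\tilde{\mathcal S})$ is bounded by $|I|^{-\theta/2}\rho_I$, where $\rho_I=\min(1,\eta^2/w_I^2)$.

For $j\in\mathbb Z$ let $\mathcal D_j=\{I:2^{jr}\eta<w_I\le2^{(j+1)r}\eta\}$. By (3.5), the intervals in $\mathcal D_j$ are pairwise disjoint. They satisfy $w_I\rho_I\le2\eta\,2^{-|j|r}$. Let $E_j$ be the part of the error operator that belongs to $\mathcal D_j$, and let $Mf$ be the Hardy–Littlewood maximal function. Then

$$
\begin{aligned}
\|E_jf\|_{L^2(m)}^2&\le\sum_{I\in\mathcal D_j}w_I^2\rho_I^2\,|I|\Big(\frac1{|I|}\int_{I^-}|f|\Big)^2\\
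&\le C\eta^24^{-|j|r}\sum_{I\in\mathcal D_j}\int_I(Mf)^2\le C\eta^24^{-|j|r}\|f\|_{L^2}^2 .
\end{aligned}
$$

Summing the norms over $j$ gives $\lambda^{\theta/2}\|\mathcal S-\tilde{\mathcal S}\|_{L^2(0,1)\to L^2(m)}\le C\eta$, uniformly in $\lambda$. After replacing $\eta$ by a fixed fraction of itself, this bound becomes $\eta/3$.

Then $P(f,z)=\tilde{\mathcal S}^\star(z-\tilde{\mathcal S}f)$ satisfies (3.4). It has the form (3.3), with $N$ solves for $\tilde{\mathcal S}$ followed by $N$ solves for its transpose. Lemma 3.2 a) gives the bound on the length. ☐

### 3.5. A scheme for the terminal cost

Given $\mu_1,\dots,\mu_N>0$, put

$$
b_k(\lambda)=\prod_{j\le k}\frac{\lambda-\mu_j}{\lambda+\mu_j},\qquad R_k(\lambda)=\frac{\sqrt{2\mu_k}}{\lambda+\mu_k}\,b_{k-1}(\lambda).
$$

The $R_k$ are the Laplace transforms of real orthonormal functions $\phi_k\in L^2(0,\infty)$, the Takenaka–Malmquist system. For distinct $\mu_k$, these functions have the same span as the $e^{-\mu_k\tau}$.

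The orthogonal projection of $e^{-\lambda\tau}$ onto the span of the $\phi_k$ is $E_\lambda=\sum_kR_k(\lambda)\phi_k$. Since $2\lambda R_k^2=b_{k-1}^2-b_k^2$, we get

$$
\|e^{-\lambda\,\cdot}-E_\lambda\|_{L^2(0,\infty)}=(2\lambda)^{-1/2}|b_N(\lambda)|.\tag{3.6}
$$

We use Ganelius' inequality [2, 8] in the form given in [9, Theorem 4.2]. For $\varrho>0$ and $N\ge1$ there are $a_1,\dots,a_N>0$ with

$$
\max_{0\le x\le1}x^\varrho\prod_{k=1}^N\Big|\frac{x-a_k}{x+a_k}\Big|\le C_\varrho\,e^{-\pi\sqrt{\varrho N}}.\tag{3.7}
$$

**Proposition 3.5.** Let $m=\delta_1$. For each $n\ge3$ there is a scheme with real coefficients, length at most $n$, and accuracy $C\exp(-\pi\sqrt{2rn/3})$.

*Proof.* Apply (3.7) with $x=\lambda_0/\lambda$ and shifts $\lambda_0/a_k$. We obtain $\lfloor n/3\rfloor$ shifts $\mu_k$ and $\lfloor2n/3\rfloor$ shifts $\tilde\mu_k$ whose full products $b$ and $\tilde b$ satisfy

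$$
\lambda^{-2r}|b(\lambda)|+\lambda^{-r}|\tilde b(\lambda)|\le Ce^{-\pi\sqrt{2rn/3}}\qquad(\lambda\ge\lambda_0).
$$

Use the variable $\tau=1-t$ and extend $f$ by zero to $\tau>1$. The scalar adjoint is $p=e^{-\lambda\,\cdot}(z-\langle e^{-\lambda\,\cdot},f\rangle)$. Put $P=\tilde E_\lambda(z-\langle E_\lambda,f\rangle)$. With $F=\lambda^{-\theta/2}\|f\|_{L^2}$, equation (3.6) gives

$$
\lambda^{\theta/2}\|p-P\|_{L^2}\le\lambda^{-r}|\tilde b(\lambda)|\,(|z|+F)+\lambda^{-2r}|b(\lambda)|\,F .
$$

This is the required accuracy. To write $P$ in the form (3.3), solve

$$
(\mu_k+A)v_k=\sqrt{2\mu_k}\int\phi_kf\,d\tau-2\mu_k\sum_{j>k}v_j
$$

for decreasing $k$. This is Horner's rule for $\sum_kv_k=\sum_kR_k(A)\int\phi_kf\,d\tau$. Then solve

$$
(\tilde\mu_k+A)\tilde v_k=z-\sum_jv_j-2\sum_{j<k}\tilde\mu_j\tilde v_j
$$

for increasing $k$. We obtain $P=\sum_k\sqrt{2\tilde\mu_k}\,\tilde\phi_k\tilde v_k$. ☐

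## 4. Error estimates and their optimality

### 4.1. Upper bounds

**Proposition 4.1.** Take a problem in $\mathcal C(m)$, a scheme of accuracy $\eta\le1$, and any $u\in\mathcal U$. If $V^\ell$ contains the real and imaginary parts of the snapshots for $(\mathcal Bu,z)$, then

$$
\|\bar u-\bar u^\ell\|\le7\sigma^{-3/2}\eta+3\sigma^{-1}\|u-\bar u\|.
$$

*Proof.* Testing (3.3) with elements of $V^\ell$ shows that the $v_k$ also solve the recursion for the operator $A_\ell$ and the data $(\Pi\mathcal Bu,\Pi z)$. That recursion is uniquely solvable, so the full and the reduced scheme have the same output.

Apply (3.4) once to $A$ and once to $A_\ell$, and use (3.1). This gives $\|G(u)-G^\ell(u)\|\le2\eta(1+\|u\|)$. Since $\|\mathcal K-\mathcal K^\ell\|\le1$,

$$
\|G(\bar u)-G^\ell(\bar u)\|\le2\eta(1+\|\bar u\|)+3\|u-\bar u\|.
$$

The claim follows from (2.2) and (3.2). ☐

It remains to produce a suitable $u$. A linearly convergent iteration at full accuracy would cost an extra factor $\log(1/\varepsilon)$. The following recursion avoids this factor.

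**Proposition 4.2.** Suppose that schemes of accuracy $\eta$ and length at most $n(\eta)$ are available for all $\eta\in(0,1]$. Let $\delta\in(0,1]$, $L=\log(4/(\delta\sqrt\sigma))$ and $j_0=\lceil\log_2L\rceil$. For every problem in $\mathcal C(m)$, a control with $\|u-\bar u\|\le\delta$ can be computed with at most

$$
n(\sigma\delta/4)+\sum_{j=0}^{j_0-1}2^j\,n\big(\sigma e^{-L/2^j}/16\big)+C\sigma^{-1}L\,n(\sigma/16)\tag{4.1}
$$

elliptic solves. The other operations are the integrals and linear combinations in (3.3), applications of $\mathcal B$ and $\mathcal B^\star$, and projections onto $\mathcal U_{\rm ad}$.

*Proof.* A scheme of accuracy $\eta$ defines $\mathcal K_\eta v=-\mathcal B^\star P(\mathcal Bv,0)$, and $\|\mathcal K-\mathcal K_\eta\|\le\eta$. Let $u^*(u_0,g)$ solve the variational inequality on $\mathcal U_{\rm ad}$ for the operator

$$
u\mapsto\sigma u+\mathcal K(u-u_0)+g .
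$$

It is Lipschitz in $g$ with constant $1/\sigma$. For $\Lambda>0$ we construct a procedure $\mathsf R_\Lambda$ such that

$$
\|\mathsf R_\Lambda(u_0,g)-u^*\|\le\tfrac12e^{-\Lambda}e_0,\qquad u^*=u^*(u_0,g),\quad e_0=\|u_0-u^*\|.\tag{4.2}
$$

For $\Lambda\le1$, start at $u_0$ and take projected gradient steps of size $1/(1+\sigma)$, with $\mathcal K_{\sigma/16}$ in place of $\mathcal K$. The errors satisfy

$$
(1+\sigma)e_{k+1}\le e_k+\tfrac\sigma{16}(e_k+e_0).
$$

This recursion has the fixed point $e_0/15$ and the contraction factor $(1+\sigma/16)/(1+\sigma)$. So $C/\sigma$ steps give (4.2).

For $\Lambda>1$, put $\eta=\sigma e^{-\Lambda}/16$ and define

$$
u_1=\mathsf R_{\Lambda/2}(u_0,g),\qquad g_1=g+\mathcal K_\eta(u_1-u_0),\qquad \mathsf R_\Lambda(u_0,g)=\mathsf R_{\Lambda/2}(u_1,g_1).
$$

We have $\|u_1-u_0\|\le2e_0$ and $u^*=u^*(u_1,g+\mathcal K(u_1-u_0))$. Hence $\|u^*(u_1,g_1)-u^*\|\le2\eta e_0/\sigma$. With $\rho=\frac12e^{-\Lambda/2}$, the final error is at most

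$$
\rho\,(\rho e_0+2\eta e_0/\sigma)+2\eta e_0/\sigma\le(\rho^2+4\eta/\sigma)e_0=\tfrac12e^{-\Lambda}e_0 .
$$

This proves (4.2) by induction.

Now let $u_0$ be the projection of $0$ onto $\mathcal U_{\rm ad}$, and compute $g=-\mathcal B^\star P(\mathcal Bu_0,z)$ with accuracy $\sigma\delta/4$. Then $\|u^*-\bar u\|\le\delta/2$, and $e_0\le4/\sqrt\sigma$ by (2.2). So $u=\mathsf R_L(u_0,g)$ has error at most $\delta$. The recursion makes $2^j$ calls at depth $j$ and has $2^{j_0}\le2L$ leaves, which gives (4.1). ☐

### 4.2. Lower bounds

We show that scalar adjoint states can imitate a number of distinct Haar functions comparable to $\mathcal N$. Fix $\eta>0$, and let $K\ge2$ be an absolute constant, to be chosen in Lemma 4.4.

Call an interior interval $I$ *active* if

$$
d_I:=\lfloor K^{-1}\log(w_I/\eta)\rfloor\ge1 .
$$

For active $I$, let $\mathcal E(I)$ consist of the $d_I$ dyadic intervals of the same length as $I^{(d_I)}$ that immediately precede it. They lie in $(0,1]$ because $I$ is interior and $d_I\le2^{d_I}$. Let $\mathcal E$ be the union of these families.

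**Lemma 4.3.** $\#\mathcal E\ge\mathcal N^\circ(e^K\eta)/(16K)$.

*Proof.* Fix an active $I$, and write $d=d_I$ and $h=2^{-d}|I|$. Consider all active $I'$ with $d':=d_{I'}\le d$ for which $\mathcal E(I')$ and $\mathcal E(I)$ have a common member. We claim that their values $d'$ sum to at most $16d$.

For each such $I'$, the interval $I'^{(d')}$ has length $h$ and lies in a fixed interval $Q$ of length $2dh$. Let $d_0=\lceil\log_2(2d)\rceil$.

For a given $d'<d_0$, at most $2d\,2^{-d'}+2\le6d\,2^{-d'}$ dyadic intervals of length $2^{d'}h$ meet $Q$. These cases contribute at most $\sum_{d'}6d\,d'2^{-d'}\le12d$.

If $d'\ge d_0$, then $I'^{(d'-d_0)}$ is one of at most two dyadic intervals of length $2^{d_0}h$ that meet $Q$. So $I'$ lies on one of two heavy paths. By (3.5), the quantity

$$
\operatorname{level}(I')+K^{-1}\log(w_{I'}/\eta)
$$

increases by at least $1/2$ at each step along a heavy path. Its integer part must equal $\log_2(1/h)$. Thus there are at most four such $I'$, and they contribute at most $4d$. The claim follows.

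Now repeatedly select a remaining active $I$ with largest $d_I$, and discard every $I'$ whose family shares a member with $\mathcal E(I)$. The selected families are disjoint. By the claim,

$$
16\,\#\mathcal E\ge\sum_{I\text{ active}}d_I\ge K^{-1}\mathcal N^\circ(e^K\eta).\qquad☐
$$

**Lemma 4.4.** If $K$ is large enough, the following holds for each $E\in\mathcal E$. There are a unit vector $\zeta_E\in L^2(m)$ and finitely many $\lambda_{E,k}\ge1$ and $c_{E,k}\in\mathbb R$ such that the functions

$$
g_{E,k}(t)=\lambda_{E,k}^{\theta/2}\int_{(t,1]}e^{-\lambda_{E,k}(s-t)}\zeta_E(s)\,dm(s)
$$

and the $L^2$-normalized Haar function $\chi_E$ of $E$ satisfy

$$
\Big\|\chi_E-\sum_kc_{E,k}\,g_{E,k}\Big\|_{L^2(0,1)}\le\frac12,\qquad\sum_k|c_{E,k}|\le\frac1\eta .
$$

*Proof.* Let $E\in\mathcal E(I)$, $d=d_I$ and $h=|E|$. Let $s_0$ be the left endpoint of $I^*=I^{(d+10)}$. The function $\tau\mapsto\chi_E(s_0-\tau)$ is supported in $[0,2dh]$. Approximate it within $1/8$ in $L^2$ by a smooth function $\Phi_0$, supported in $[0,2dh]$, with $\|\Phi_0'\|_{L^2}\le C/h$.

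The substitution

$$
\Phi(\tau)=(dh)^{-1/2}x^{1/2}F(x),\qquad x=e^{-\tau/(dh)},
$$

is an isometry from $L^2(0,1)$ onto $L^2(0,\infty)$. The preimage $F_0$ of $\Phi_0$ is supported in $[e^{-2},1]$ and satisfies $\|F_0'\|_{L^2}\le Cd$. Its coefficients in the orthonormal Legendre basis obey

$$
\sum_kk(k+1)\hat F_0(k)^2=\int_0^1x(1-x)|F_0'|^2\,dx .
$$

Hence a Legendre partial sum $F=\sum a_kx^k$ of degree at most $Cd$ is within $1/8$ of $F_0$. The absolute values of the monomial coefficients of the $k$-th basis polynomial sum to at most $\sqrt{2k+1}\,8^k$. Therefore $\sum|a_k|\le e^{Cd}$. The corresponding function is

$$
\Phi(\tau)=(dh)^{-1/2}\sum_ka_ke^{-\lambda_k\tau},\qquad\lambda_k=\frac{k+1/2}{dh}\ge\frac1{2dh}\ge1 .
$$

Extend $\Phi$ by zero to $\tau\le0$. Translating $\chi_E$ by at most $2^{-10}h$ changes it by at most $\sqrt{6\cdot2^{-10}}<1/4$ in $L^2$. Thus $\|\Phi(s-\cdot)-\chi_E\|_{L^2}\le1/2$ for every $s\in I^*$.

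Averaging over $I^*$ with respect to $m$ gives the first assertion, with

$$
\zeta_E=m(I^*)^{-1/2}1_{I^*},\qquad c_{E,k}=a_k\,\lambda_k^{-\theta/2}\big(dh\,m(I^*)\big)^{-1/2}.
$$

Since $m(I^*)\ge2^{-d-10}m(I)$ and $h=2^{-d}|I|$, we get $\sum_k|c_{E,k}|\le e^{Kd}/w_I$ for a sufficiently large absolute constant $K$. By the definition of $d$, this is at most $1/\eta$. ☐

**Proposition 4.5.** Let $M=\#\mathcal E\ge1$. There is a finite-dimensional problem of the form (2.3) such that

$$
\operatorname{dist}\big(\bar u,L^2(0,1;W)\big)\ge0.103\,\eta
$$

for every subspace $W\subset H$ with $\dim W\le M/2$.

*Proof.* Let $H$ have the orthonormal basis $e_{E,k}$, with $Ae_{E,k}=\lambda_{E,k}e_{E,k}$. Set

$$
\pi_{E,k}=\eta|c_{E,k}|/M,\qquad\zeta=\sum_{E,k}\pi_{E,k}^{1/2}\zeta_E\,e_{E,k}.
$$

Then $\|\zeta\|\le1$ and $\bar u=\frac12\sum\pi_{E,k}^{1/2}g_{E,k}e_{E,k}$.

All coordinates of a function $u\in L^2(0,1;W)$ lie in one subspace $X\subset L^2(0,1)$ with $\dim X\le M/2$. By the Cauchy–Schwarz inequality and Lemma 4.4,

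$$
\begin{aligned}
4\|\bar u-u\|^2&\ge\frac\eta M\sum_{E,k}|c_{E,k}|\operatorname{dist}(g_{E,k},X)^2
\ge\frac{\eta^2}M\sum_E\Big(\sum_k|c_{E,k}|\operatorname{dist}(g_{E,k},X)\Big)^2\\
&\ge\frac{\eta^2}M\sum_E\big(\operatorname{dist}(\chi_E,X)-\tfrac12\big)_+^2 .
\end{aligned}
$$

The Haar functions are orthonormal, so $\sum_E\operatorname{dist}(\chi_E,X)^2\ge M/2$. The triangle inequality in $\mathbb R^M$ yields $2\|\bar u-u\|\ge(2^{-1/2}-\frac12)\eta$. ☐

### 4.3. The optimal dimension

**Theorem 4.6.** There are $c,C>0$, depending only on $\theta,\lambda_0,\sigma$, and for each $m$ a threshold $\varepsilon_0>0$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.

a) $c\,\mathcal N(\varepsilon)\le\ell_m(\varepsilon)\le C\mathcal N(\varepsilon)$.

b) For every problem in $\mathcal C(m)$, a space $V^\ell$ with $\ell\le C\mathcal N(\varepsilon)$ and $\|\bar u-\bar u^\ell\|\le\varepsilon$ can be computed with at most $C\mathcal N(\varepsilon)$ elliptic solves and the auxiliary operations of Proposition 4.2.

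c) Let $\theta=0$. Consider a deterministic algorithm that is given $H,\mathcal U,\mathcal U_{\rm ad},\mathcal B,z$ and accesses $A$ only through at most $n$ adaptive queries $v\mapsto(\omega+A)^{-1}v$ or $v\mapsto Av$. If it returns a control with error at most $\varepsilon$ for every finite-dimensional problem in $\mathcal C(m)$, then $n\ge c\,\mathcal N(\varepsilon)$.

*Proof.* For b), use the schemes of Proposition 3.4. Compute $u$ by Proposition 4.2 with $\delta=\sigma\varepsilon/6$. Then apply Proposition 4.1 with $\eta=\sigma^{3/2}\varepsilon/14$. The error is at most $\varepsilon$, and the dimension is at most $2n(\eta)$. By Lemma 3.2, both this dimension and the count (4.1) are bounded by

$$
C\Big(L+\mathcal N(\varepsilon)+\sum_{j<j_0}2^j\big(1+4^{-j}\mathcal N(\varepsilon)\big)\Big)\le C\mathcal N(\varepsilon).
$$

This proves b) and the upper bound in a).

For the lower bound, take $\eta=20\varepsilon$ in Section 4.2. Lemmas 4.3 and 3.2 give $M\ge c\,\mathcal N(\varepsilon)$. For the problem of Proposition 4.5, $\bar u^\ell$ has values in $A^{\theta/2}V^\ell$. Hence $\ell_m(\varepsilon)>M/2$.

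For c) we use the reflection argument of information-based complexity [20]. Denote the data and the optimal control of Proposition 4.5 by $H_0,A_0,z_0,\bar u_0$. Consider the unconstrained problem with $\mathcal B$ the identity and

$$
H=H_0\oplus H_0,\qquad A=A_0\oplus\Lambda,\qquad z=(z_0,z_0)/\sqrt2 .
$$

Its solution is $\bar u=(\bar u_0,u_\Lambda)/\sqrt2$, where $\|u_\Lambda\|\le\sigma^{-1}(2\Lambda)^{-1/2}$. Choose $\Lambda\ge1$ so that $\|u_\Lambda\|\le0.001\,\eta$.

Run the algorithm on this problem. Let $Y$ be spanned by the diagonal of $H_0\oplus H_0$ and the real and imaginary parts of all queries and answers. Then $Y^\perp=\{(x,-x):x\perp W\}$ for some $W\subset H_0$ with $\dim W\le4n$.

Let $R$ be the orthogonal reflection that fixes $Y$. The operator $RAR$ gives the same answers as $A$. Since $Rz=z$, its optimal control is $R\bar u$. On one of the two problems, the error is therefore at least

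$$
\tfrac12\|\bar u-R\bar u\|=\tfrac12\operatorname{dist}\big(\bar u_0-u_\Lambda,L^2(0,1;W)\big).
$$

If $4n\le M/2$, this is at least $0.051\,\eta>\varepsilon$. ☐

For the terminal cost the constants can be made explicit.

**Theorem 4.7.** Let $m=\delta_1$.

a) For every problem in $\mathcal C(\delta_1)$ and every $\ell$ there is a space $V^\ell$ with

$$
\|\bar u-\bar u^\ell\|\le C\sigma^{-3/2}\exp\big(-\pi\sqrt{(1-\theta)\ell/3}\big).
$$

b) There is one problem of the form (2.3), with $A$ the Dirichlet Laplacian on $(0,\pi)$, such that for all large $\ell$ and every $V^\ell$,

$$
\|\bar u-\bar u^\ell\|\ge c\,\ell^{-7}\exp\big(-\pi\sqrt{(1-\theta)\ell/2}\big).
$$

c) Put $D(\varepsilon)=\log^2(1/\varepsilon)/(\pi^2(1-\theta))$. For fixed $\sigma$ and $\varepsilon\to0$,

$$
(2-o(1))D(\varepsilon)\le\ell_{\delta_1}(\varepsilon)\le(3+o(1))D(\varepsilon).
$$

A space achieving the upper bound can be computed with at most $(12+o(1))D(\varepsilon)$ elliptic solves with positive real shifts.

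*Proof.* For large $\ell$, part a) follows from Propositions 3.5 and 4.1 with $u=\bar u$. For bounded $\ell$ it follows from (2.2), which also holds for $\bar u^\ell$.

For b), let $M\ge2$ and define, for $1\le k\le M$,

$$
x_k=\pi\sqrt{k/r},\qquad\xi_k=M^8e^{x_M-x_k},\qquad n_{M,k}=\lceil\sqrt{\xi_k}\,\rceil,\qquad\nu_k=n_{M,k}^2 .
$$

Then $x_{k+1}-x_k\ge2M^{-1/2}$ and $0\le\log(\nu_k/\xi_k)\le2M^{-4}$. In particular, the $\nu_k$ are distinct eigenvalues of $A$.

The function $\Gamma(x)=-\log\tanh(|x|/2)$ decreases in $|x|$. It satisfies $|\Gamma'(x)|\le1/|x|$ and $\int_{\mathbb R}\Gamma=\pi^2/2$. Consequently,

$$
\begin{aligned}
-\log\prod_{k\ne j}\frac{|\nu_j-\nu_k|}{\nu_j+\nu_k}
&\le1+\sum_{k\ne j}\Gamma(x_k-x_j)\le1+\int_1^M\Gamma\big(\pi\sqrt{\kappa/r}-x_j\big)\,d\kappa\\
&\le1+\frac{2r}{\pi^2}\int_0^\infty x\,\Gamma(x-x_j)\,dx\le rx_j+C .
\end{aligned}
$$

Let $g_k(\tau)=\nu_k^{\theta/2}e^{-\nu_k\tau}$. By (3.6), the distance in $L^2(0,\infty)$ from $g_j$ to the span of the other $g_k$ is at least

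$$
c\,\nu_j^{-r}e^{-rx_j}\ge cM^{-4}e^{-\pi\sqrt{rM}} .
$$

Since $\|g_k\|_{L^2(1,\infty)}\le e^{-M^8}$, it follows for large $M$ that

$$
\Big\|\sum_ka_kg_k\Big\|_{L^2(0,1)}\ge cM^{-9/2}e^{-\pi\sqrt{rM}}\Big(\sum_ka_k^2\Big)^{1/2}.\tag{4.3}
$$

Let $e_n$ be the normalized eigenfunctions of $A$. In (2.3), choose $\zeta$ as the normalization of $\sum_{M\ge2}M^{-2}\sum_ke_{n_{M,k}}$, which converges in $H$. Then $\langle\zeta,e_{n_{M,k}}\rangle\ge cM^{-2}$.

Given $V^\ell$, let $M=\ell+1$. The span of the $e_{n_{M,k}}$ contains a unit vector $\varphi$ orthogonal to $A^{\theta/2}V^\ell$. Hence $\|\bar u-\bar u^\ell\|\ge\|\langle\bar u(\cdot),\varphi\rangle\|_{L^2(0,1)}$, and (4.3) proves b).

The dimension bounds in c) follow from a) and b). For the cost, repeat the construction of Theorem 4.6 b) with the schemes of Proposition 3.5. Their lengths satisfy

$$
n(\eta)\le\frac{3\,(\log(1/\eta)+C)^2}{\pi^2(1-\theta)} .
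$$

The first term of (4.1) and the final snapshots each cost at most $(3+o(1))D(\varepsilon)$. Since $\sum_{j<j_0}2^j(2^{-j}L+C_\sigma)^2\le2L^2+O(L\log L)$, the remaining terms cost at most $(6+o(1))D(\varepsilon)$. ☐

**Remark 4.8.** a) The restriction $\theta<1$ is needed for a terminal cost. For $\theta=1$ and widely separated large eigenvalues $\lambda_1,\dots,\lambda_M$, the functions $\sqrt{2\lambda_k}\,e^{-\lambda_k\tau}$ are almost orthonormal on $(0,1)$. Taking $\zeta=M^{-1/2}\sum e_k$ in (2.3) then gives an error of at least $1/5$ whenever $\ell\le M/2$.

b) We count elliptic solves in exact arithmetic. The cost of the auxiliary operations depends on how $\mathcal B$, $z$ and $\mathcal U_{\rm ad}$ are represented, and it is not included. ◊

## 5. Examples

### 5.1. Evaluating the dimension

Summing (1.1) level by level and applying Theorem 4.6 gives the following orders as $\varepsilon\to0$.

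| Observation measure | $\ell_m(\varepsilon)$ |
|---|---|
| $\delta_1$ | $\log^2(1/\varepsilon)$ |
| $k$ distinct point masses | $k\log^2(1/\varepsilon)$ |
| mass $\asymp2^{-jd}$ on each charged interval of level $j$, $0<d\le1$ | $\varepsilon^{-2d/(1-\theta+d)}$ |
| $\alpha_1dt+\alpha_2\delta_1$ with $\alpha_1>0$ | $\varepsilon^{-2/(2-\theta)}$ |

These are worst-case orders over all targets in the unit ball of $Z$. Special data may allow smaller spaces.

Run 3 of [12] has a terminal cost and the Neumann control $\partial_ny=u(t)g(t,x)$, where $g$ describes a circling nozzle. The substitution $y=e^t\tilde y$ commutes with Galerkin projection and gives $A=1-\Delta$. By the trace theorem, every $\theta\in(1/2,1)$ is admissible. Theorem 4.7 therefore yields the error $O(e^{-b\sqrt\ell})$ for every $b<\pi/\sqrt6$. The same rate holds for every bounded measurable $g$ and every nonempty closed convex set of controls.

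### 5.2. Comparison with POD

For a finite ensemble of trajectories $x$ and $X\in\{H,V\}$, the POD space of rank $\ell$ is spanned by the leading $\ell$ eigenvectors with positive eigenvalue of

$$
\mathcal R=\sum_x\int_0^1\langle\cdot,x(t)\rangle_X\,x(t)\,dt .
$$

Fix $X$, a rule for resolving ties that depends only on $\mathcal R$, and whether time derivatives are added to the ensembles. Let $\bar y$ and $\bar p$ be the exact optimal state and adjoint. As in [12, Section 5.2], let $W_1,W_2,W_3$ be the POD spaces of rank $\ell$ for $\{\bar y\}$, $\{\bar p\}$ and $\{\bar y,\bar p\}$.

**Proposition 5.1.** There is $c=c(\sigma)>0$ such that for every $\ell\ge1$ some problem in $\mathcal C(\delta_1)$, depending on $\ell$, has control error at least $c\ell^{-4}$ for each of the spaces $W_1$, $W_2$, $W_3$ and $W_1+W_2$.

*Proof.* Constants in this proof depend on $\sigma$. Let $n=16\ell$ and $H=H_1\oplus H_2$ with $H_1=\mathbb R^n$ and $H_2=\mathbb R^\ell$. Put $Ae_i=(1+i/n)e_i$ on $H_1$ and $Ae_k'=e_k'$ on $H_2$. Define

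$$
\mathcal U=L^2(\tfrac12,1;H_1)\times\mathbb R,\qquad\mathcal U_{\rm ad}=L^2(\tfrac12,1;H_1)\times\{1\},\qquad\mathcal B(v,\xi)=\tfrac12\big(v+\xi(f_1+f_2)\big).
$$

Here $f_2=2(y_2'+y_2)$, where

$$
y_2(t)=\alpha\,1_{(0,1/2)}(t)\sum_{k=1}^\ell\sin(2\pi kt)\,e_k',\qquad\alpha=\ell^{-3/2}/16 ,
$$

so that $\|f_2\|\le1/2$. The function $f_1\in L^2(\frac12,1;H_1)$ will be chosen below. It has norm $\beta=c_1\alpha$, with $c_1$ small.

Set

$$
q=\beta n^{-1/2}\sum_ie_i,\qquad\bar p(t)=e^{-(1-t)A}q,\qquad\bar v=\bar p/(2\sigma)\ \text{ on }(\tfrac12,1).
$$

Let $\bar y$ be the state for $(\bar v,1)$, and put $z=q+\bar y(1)$. Then $(\bar v,1)$ is optimal, and the problem lies in $\mathcal C(\delta_1)$ if $c_1$ is small.

The state lies in $H_2$ before time $1/2$ and in $H_1$ afterwards, and $\bar p$ lies in $H_1$. So $\mathcal R$ is block diagonal for the first and third ensembles. Its $H_2$ block is at least $\alpha^2/4$, whereas its $H_1$ block has trace at most $C\beta^2<\alpha^2/4$. Thus $W_1=W_3=H_2$. For this space $v^\ell=0$, and the error is $\|\bar v\|\ge c\beta$.

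The space $W=W_2\subset H_1$ does not depend on $f_1$. Since the two blocks decouple, $W$ and $W_1+W_2$ give the same control

$$
v^\ell(t)=e^{-(1-t)A_\ell}q^\ell/(2\sigma),\qquad q^\ell=\Pi z-y^\ell(1)\in W ,
$$

where $A_\ell$, $\Pi$ and $y^\ell$ refer to $W$. Put $E=\|\bar v-v^\ell\|$. We may assume $E\le\beta$, so that $\|q^\ell\|\le C\beta$. The function $\bar v-v^\ell$ is then Lipschitz with constant $C\beta$, and it equals $(q-q^\ell)/(2\sigma)$ at $t=1$. Hence

$$
E^2\ge c\,\|q-q^\ell\|^3/\beta .\tag{5.1}
$$

If $\|\Pi q\|\le\beta/2$, this gives $E\ge c\beta$ for any choice of $f_1$.

Suppose that $\|\Pi q\|>\beta/2$. Let $(\vartheta_k,\psi_k)$ be the orthonormal eigenpairs of $A_\ell$, and put $\delta=\max_k\|(A-\vartheta_k)\psi_k\|$. At most $\ell$ of the eigenvalues $1+i/n$ have distance less than $1/(2n)$ from some $\vartheta_k$. The corresponding part of $q$ has norm at most $\beta/4$. The remaining part has inner product at most $2n\beta\delta$ in absolute value with each $\psi_k$. Thus

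$$
\beta/2<\beta/4+2n\sqrt\ell\,\beta\delta,\qquad\text{so that}\qquad\delta\ge\ell^{-3/2}/128 .
$$

Define $\mathcal Df=\Pi(\mathcal Sf)(1)-(\mathcal S^\ell f)(1)$ on $L^2(\frac12,1;H_1)$. We have

$$
\langle\mathcal Df,\psi_k\rangle=\int_0^{1/2}\big\langle f(1-\tau),(e^{-\tau A}-e^{-\tau\vartheta_k})\psi_k\big\rangle\,d\tau .
$$

Moreover, $|e^{-\tau\lambda}-e^{-\tau\vartheta}|\ge\tau|\lambda-\vartheta|/e$ for $\lambda,\vartheta\in[1,2]$ and $0\le\tau\le1/2$. Hence $\|\mathcal D\|\ge c\delta$.

Choose $f_1$ with $\|\mathcal Df_1\|\ge c\delta\beta$, and choose its sign so that $\|\mathcal D(\bar v+f_1)\|\ge\|\mathcal Df_1\|$. From

$$
2(q^\ell-\Pi q)=\mathcal D(\bar v+f_1)+\big(\mathcal S^\ell(\bar v-v^\ell)\big)(1)
$$

we obtain $\|q-q^\ell\|\ge c\delta\beta-E$. Together with (5.1), this gives $E\ge c\beta\delta^{3/2}\ge c\ell^{-4}$. ☐

In the worst case over $\mathcal C(\delta_1)$, these POD spaces therefore need dimension at least $c\,\varepsilon^{-1/4}$, whereas resolvent snapshots need only $O(\log^2(1/\varepsilon))$.
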